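# Polynomial-Time Learning of Multilinear Depth-3 Circuits over Fixed Finite Fields under the Uniform Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that multilinear depth-3 circuits over GF(2), or over any fixed finite field, are learnable in polynomial time under the uniform distribution. The top fan-in $s$ and the degree are unrestricted, and the result holds for every circuit. For $n$ variables and error $\epsilon$, the algorithm makes $n\cdot(s/\epsilon)^{O(1)}$ queries over the base field, in $\log\log(s/\epsilon)+O(1)$ rounds. It is non-proper, and its query complexity over GF(2) is optimal in $n$. We also give two non-adaptive, non-proper algorithms. The first learns multiplicity automata under any known product distribution. The second learns multilinear depth-3 circuits over a fixed finite field under the uniform distribution, using queries over an extension field.

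## 1 Introduction

A *depth-3 circuit* over $\mathrm{GF}(q)$ is an expression

$$f=g_1+\cdots+g_s,$$

where each *gate* $g_i$ is a product of affine forms. The number $s$ is its *top fan-in*. The circuit is *multilinear* if, within each gate, the factors depend on disjoint sets of variables. Different gates may partition the variables differently. An $s$-sparse polynomial over GF(2) is the special case in which every factor is one variable. Decision trees and parities of terms are also special cases.

We work in the model of learning with black-box queries [1, 20]. The learner may evaluate $f$ at points of its choice. With probability at least $2/3$, it must return an efficiently computable $h$ with $\Pr_x[h(x)\ne f(x)]\le\epsilon$. The learner is *proper* if $h$ belongs to the target class. It uses $r$ *rounds* if its queries form $r$ batches, each chosen using only the answers to earlier batches. A learner with one round is *non-adaptive*.

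Sparse polynomials have long been known to be learnable in polynomial time [17, 18], and Bshouty [5] showed that over GF(2) this can be done properly and non-adaptively. At depth three, the known polynomial-time algorithms need further restrictions.

- Multiplicity automata handle circuits of logarithmic degree, and set-multilinear circuits with a known partition [3, 13]. This does not extend directly, since a multilinear depth-3 circuit can require an automaton of exponential size in every variable order [11].
- Multilinear depth-3 circuits can be reconstructed when the top fan-in is constant [19, 10, 4] or grows very slowly [15].
- Kayal and Saha [12] reconstruct homogeneous circuits that satisfy non-degeneracy conditions.

These algorithms recover the target exactly. For approximate learning of all multilinear depth-3 circuits over GF(2), the best running time we know of is quasi-polynomial. It follows from the $\mathrm{AC}^0[\oplus]$ learner of Carmosino, Impagliazzo, Kabanets and Kolokolova [6]. Our main result makes it polynomial.

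**Theorem 1.** *Fix a prime power $q$. Multilinear depth-3 circuits over $\mathrm{GF}(q)$ with top fan-in $s$ are non-properly learnable under the uniform distribution in time $poly(n,s,1/\epsilon)$. The algorithm makes $n\cdot(s/\epsilon)^{O(1)}$ queries in $\mathrm{GF}(q)^n$, in $\log\log(s/\epsilon)+O(1)$ rounds.*

Theorem 4 extends this to certain non-multilinear circuits, and to any distribution perturbed by independent noise of constant rate. Every query is within Hamming distance $O(\log(s/\epsilon))$ of a uniformly drawn point, so the queries are local in the sense of [2].

In the following two settings, one round is enough. A function $f:\Sigma^n\to\mathrm{GF}(q)$ has *width* at most $r$ if, for every $t$, the matrix $(f(uv))_{u\in\Sigma^t,\,v\in\Sigma^{n-t}}$ has rank at most $r$. This holds for multiplicity automata with $r$ states, and in particular for $r$-state deterministic automata. It also holds for $r$-sparse polynomials.

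**Theorem 2.** *Functions of width at most $r$ are non-adaptively and non-properly learnable under any product distribution that the learner can sample. The algorithm makes $O(|\Sigma|n^3r^2/\epsilon^2)$ queries and runs in polynomial time.*

**Theorem 3.** *Fix $q$. Consider depth-3 circuits over $\mathrm{GF}(q)$ in which the factors of each gate have linearly independent linear parts. This includes multilinear circuits. These circuits are non-adaptively and non-properly learnable in polynomial time under the uniform distribution on $\mathrm{GF}(q)^n$, given queries to the circuit over an extension field of polynomial size.*

Two questions remain open. We do not know whether Theorem 1 holds with one round of base-field queries. We also do not know whether arbitrary XOR-AND-XOR circuits are learnable in polynomial time under the uniform distribution from Boolean queries alone.

Section 2 outlines the proof of Theorem 1, and Section 3 collects definitions and basic facts. Section 4 contains the main algorithm, and Section 5 proves Theorems 2 and 3. Section 6 gives two lower bounds.

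## 2 Techniques

For this overview, let $q=2$.

A multilinear gate with $c$ factors is nonzero with probability $2^{-c}$. It is therefore tempting to ignore the gates of degree above $c$ and learn the rest as a multiplicity automaton. But the ignored gates can affect an $s2^{-c}$ fraction of the points, and the automaton can have about $s2^c$ states. The product of these numbers is $s^2$ for every $c$. So no choice of $c$ ensures that the learner's queries avoid the ignored gates.

For sparse polynomials, the large monomials can be removed completely by setting random variables to zero [5]. A product of long affine forms survives such a restriction. We use the following three steps instead.

**A random Taylor polynomial approximates the target.** Draw a uniform point $z$, expand $f$ around $z$, and keep the terms of degree at most $d=O(\log(s/\epsilon))$. Gates of degree at most $d$ are unchanged. For a typical $x$, each larger gate has a factor that vanishes at both $z$ and $x$. The gate then vanishes identically on the line through these points, so its truncation is also zero at $x$. The Taylor polynomial is determined by the values of $f$ on the Hamming ball of radius $d$ around $z$. This ball can have $n^{\Omega(\log s)}$ points, so we cannot query all of it.

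**Short translations span a small space.** Consider the functions $x\mapsto f(x+v)$, where $v$ has weight at most $d$. Let $D=Cd$ for a large constant $C$. Outside a set of density $\gamma\le s2^{d}e^{-D/4}$, gates of degree above $D$ contribute to none of these functions. The other gates contribute dimension at most $R=s\binom{D+d}{d}$. Now the product $\gamma R$ is small. This estimate is the one behind the depth-3 lower bound of Grigoriev and Karpinski [8].

**Sampled relations hold on a whole ball.** We find linear relations among the translations by testing them on a random sample. Such a relation may fail at a small fraction of the points, and a union bound over the ball around $z$ is too expensive. However, the short translations of the relations lie in the same space of dimension $R$. A union bound over a basis therefore suffices, and all the relations hold exactly wherever we need them. Composing them gives a small automaton that computes $f$ on the entire ball. We read the Taylor polynomial off this automaton.

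The construction of an automaton from linear relations follows [3, 13]. The first step and the basis argument in the third step are what turn the estimate of [8] into a learning algorithm.

## 3 Definitions and Preliminary Results

Throughout, $\mathbb F=\mathrm{GF}(q)$, $s\ge2$, $0<\epsilon<1$, and $\log$ has base 2. Let $B_j$ be the set of vectors in $\mathbb F^n$ with at most $j$ nonzero entries. Note that $B_i+B_j=B_{i+j}$. The unit vectors are $\mathbf e_1,\ldots,\mathbf e_n$. For a function $f$, write $f_v(x)=f(x+v)$.

A polynomial is *reduced* if its degree in each variable is at most $q-1$. Each function $\mathbb F^n\to\mathbb F$ is computed by exactly one reduced polynomial.

A *gate* is a polynomial $g=\lambda\ell_1\cdots\ell_c$, where $\lambda\in\mathbb F$ and the $\ell_a$ are non-constant affine forms over $\mathbb F$. Its *degree* is $c$. Its *rank*, $\operatorname{rk}g$, is the dimension of the span of the linear parts of its factors. A circuit *computes* $f$ if $f=\sum_i g_i$ as formal polynomials.

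For $k\ge1$, a circuit of top fan-in at most $s$ is *$k$-bounded* if every gate satisfies

$$\deg g\le k\cdot\max(\operatorname{rk}g,\ \log s).$$

Let $\mathbb D_{s,k}$ be the class of reduced polynomials computed by such circuits. Only the sum has to be reduced, not the individual gates. Multilinear circuits are $1$-bounded and compute reduced polynomials, so they lie in $\mathbb D_{s,1}$.

For $0<\sigma\le1$, a distribution on $\mathbb F^n$ is *$\sigma$-smoothed* if it can be generated as follows. Draw a point from an arbitrary distribution. Then, independently for each coordinate, replace that coordinate with probability $\sigma$ by a uniform element of $\mathbb F$. The uniform distribution is $1$-smoothed. A product distribution in which every coordinate takes every value with probability at least $\sigma/q$ is $\sigma$-smoothed.

For a polynomial $f$ and $z\in\mathbb F^n$, let $T_{z,d}f(u)$ be the sum of the terms of degree at most $d$ in $f(z+u)$, viewed as a polynomial in $u$. The operator $T_{z,d}$ is linear, and

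$$T_{z,d}f(u)=\sum_{j=0}^d\,[t^j]\,f(z+tu),\tag{1}$$

where $[t^j]$ extracts the coefficient of $t^j$.

We will use the standard leave-one-out argument (see, e.g., [9]).

**Lemma 1.** *Let $\xi_1,\ldots,\xi_{m+1}$ be i.i.d. random vectors in a space of dimension at most $r$. Then $\xi_{m+1}\notin\operatorname{span}(\xi_1,\ldots,\xi_m)$ with probability at most $r/(m+1)$.*

*Proof.* The vectors that lie outside the span of the other $m$ are linearly independent, so there are at most $r$ of them. By symmetry, all indices are equally likely to have this property. □

Fix a circuit. A point $x\in\mathbb F^n$ is *$(\kappa,D)$-good* if every gate of rank greater than $D$ has more than $\kappa$ factors that vanish at $x$. The next lemma adapts the argument of [8].

**Lemma 2.** *Let $f$ be computed by a depth-3 circuit of top fan-in at most $s$, and let $\kappa,D$ be positive integers.*

1. *A uniform point fails to be $(\kappa,D)$-good with probability at most $s2^\kappa e^{-D/(2q)}$.*
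2. *If $x$ is $(\kappa,D)$-good, then $T_{x,\kappa}f=\sum_{g:\operatorname{rk}g\le D}T_{x,\kappa}g$.*
3. *For each gate $g$ of rank $r$, there are a linear map $L:\mathbb F^n\to\mathbb F^r$ and polynomials $P_\alpha$ such that, for all $x$ and $u$,*

$$T_{x,\kappa}g(u)=\sum_{\alpha\in\mathbb N^r,\ |\alpha|\le\kappa}P_\alpha(L(x))\,L(u)^\alpha.\tag{2}$$

*Proof.* A gate of rank greater than $D$ has $D$ factors with independent linear parts. The number $Z$ of these factors that vanish at a uniform point is binomial with parameters $D$ and $1/q$. Thus

$$\Pr[Z\le\kappa]\le2^\kappa\,\mathbf E[2^{-Z}]=2^\kappa\left(1-\frac1{2q}\right)^D.$$

A union bound over the gates gives item 1.

If $\ell(x)=0$, then $\ell(x+u)$ has no constant term. So if more than $\kappa$ factors of $g$ vanish at $x$, every term of $g(x+u)$ has degree greater than $\kappa$. This gives item 2.

For item 3, write $g=P\circ L$, where the coordinates of $L$ form a basis of the linear parts of the factors. Expand $P(y+w)=\sum_\alpha P_\alpha(y)w^\alpha$ and substitute $y=L(x)$ and $w=L(u)$. Since $L(u)^\alpha$ is homogeneous of degree $|\alpha|$, we obtain (2). □

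## 4 The Learning Algorithm

### 4.1 The Reductions

The first reduction replaces the target by a Taylor polynomial.

**Lemma 3.** *Let $f$ be computed by a $k$-bounded circuit of top fan-in at most $s$, and let $d\ge k\log s$. Let $z$ be uniform, and let $x$ be drawn independently from a $\sigma$-smoothed distribution. Then*

$$\Pr_{z,x}\big[T_{z,d}f(x-z)\ne f(x)\big]\le s\,e^{-\sigma d/(kq^2)}.$$

*Proof.* By linearity and a union bound, it suffices to prove the bound $e^{-\sigma d/(kq^2)}$ for each gate $g$. If $\deg g\le d$, then $T_{z,d}g(x-z)=g(x)$ always. Suppose that $\deg g>d$. Since the circuit is $k$-bounded, $r=\operatorname{rk}g>d/k$.

If some factor $\ell$ of $g$ vanishes at both $z$ and $x$, then

$$\ell(z+t(x-z))=(1-t)\ell(z)+t\ell(x)$$

is the zero polynomial in $t$. By (1), $T_{z,d}g(x-z)=0=g(x)$. It remains to bound the probability that no such factor exists.

Choose $r$ factors and $r$ variables whose $r\times r$ coefficient matrix is invertible. In the process that generates $x$, condition on the set of replaced coordinates. Suppose that it contains $p$ of the chosen variables, and condition also on the other $n-p$ coordinates of $x$.

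The corresponding $p$ columns of the matrix are independent. So some $p$ of the chosen factors take independent uniform values at $x$. The same factors take independent uniform values at $z$, independently of $x$. The probability that none of them vanishes at both points is $(1-q^{-2})^p$.

Finally, $p$ is binomial with parameters $r$ and $\sigma$, so

$$\mathbf E\big[(1-q^{-2})^p\big]=(1-\sigma/q^2)^r\le e^{-\sigma d/(kq^2)}.\qquad\square$$

The second reduction isolates the property that lets us learn the Taylor polynomial. Call $f:\mathbb F^n\to\mathbb F$ *$(d,R)$-thin* if there is a set $G\subseteq\mathbb F^n$ such that

- $G$ has density at least $1-1/(24R)$, and
- the restrictions to $G$ of the functions $f_v$, $v\in B_d$, span a space of dimension at most $R$.

**Lemma 4.** *For each $q$ there is an integer $K=2^{O(q\log q)}$ with the following property. Every reduced polynomial computed by a depth-3 circuit of top fan-in at most $s$ is $(d,K^d)$-thin, for all integers $d\ge\log s$.*

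*Proof.* Choose a positive integer $C=O(q\log q)$ such that $e^{C/(2q)}\ge576(C+1)$. Set

$$\kappa=(q-1)d,\qquad D=C\kappa,\qquad K=(6(C+1))^{q-1},\qquad R=K^d=(6(C+1))^\kappa.$$

Let $G$ be the set of $(\kappa,D)$-good points, and let $\gamma$ be the density of its complement. Since $s\le2^\kappa$, item 1 of Lemma 2 gives

$$\gamma R\le\left(24(C+1)e^{-C/(2q)}\right)^\kappa\le\frac1{24}.$$

Let $x\in G$ and $v\in B_d$. The polynomial $f(x+u)$ is reduced in $u$. Any of its monomials that is nonzero at $v$ contains at most $d$ variables, and so has degree at most $\kappa$. By item 2 of Lemma 2,

$$f(x+v)=T_{x,\kappa}f(v)=\sum_{g:\operatorname{rk}g\le D}T_{x,\kappa}g(v).$$

By (2), the right side, as a function of $x$, is a linear combination of the functions $P_\alpha\circ L$ of these gates. Those functions do not depend on $v$, and their number is at most

$$s\binom{D+\kappa}{\kappa}\le2^\kappa\big(3(C+1)\big)^\kappa=R.\qquad\square$$

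The third reduction passes from a random sample to a whole ball. Let $V_j$ be the span of $\{f_v:v\in B_j\}$, as functions on all of $\mathbb F^n$. For $X\subseteq\mathbb F^n$ and $z\in\mathbb F^n$, call $(X,z)$ *$d$-faithful* if the following holds:

> For every $j\le d$, every function in $V_j$ that vanishes on $X$ also vanishes on $z+B_{d-j}$.

**Lemma 5.** *Let $f$ be $(d,R)$-thin. Let $X$ consist of $m=12R^2$ independent uniform points, and let $z$ be one more independent uniform point. Then $(X,z)$ is $d$-faithful with probability at least $5/6$.*

*Proof.* Let $G$ be the set in the definition of thinness, and let $\gamma\le1/(24R)$ be the density of its complement. Define

$$N_X=\{p\in V_d:\ p\text{ vanishes on }X\},\qquad \delta(X)=\Pr_y\big[\exists p\in N_X:\ p(y)\ne0\big],$$

where $y$ is uniform.

We first bound the expectation of $\delta(X)$. For $y\in G$, let $\xi(y)$ be the functional $p\mapsto p(y)$ on $V_d$. For $y\notin G$, let $\xi(y)=0$. These functionals span a space of dimension at most $R$. If $y\in G$ and $\xi(y)$ lies in the span of $\{\xi(x):x\in X\}$, then every $p\in N_X$ vanishes at $y$. By Lemma 1,

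$$\mathbf E[\delta(X)]\le\gamma+\frac R{m+1}.\tag{3}$$

Now fix $X$, and consider the family

$$\mathcal F=\bigcup_{j\le d}\{p_w:\ p\in N_X\cap V_j,\ w\in B_{d-j}\}.$$

The pair $(X,z)$ is $d$-faithful exactly when all members of $\mathcal F$ vanish at $z$.

Since $\mathcal F\subseteq V_d$, we can choose at most $R$ members of $\mathcal F$ whose restrictions to $G$ span the restrictions of all its members. This choice does not depend on $z$. Each chosen function is a translation of a function in $N_X$, so it is nonzero at $z$ with probability at most $\delta(X)$.

If $z\in G$ and all the chosen functions vanish at $z$, then all of $\mathcal F$ vanishes at $z$. By (3), the probability of failure is therefore at most

$$\gamma+R\,\mathbf E[\delta(X)]\le(R+1)\gamma+\frac{R^2}{m+1}\le\frac1{12}+\frac1{12}.\qquad\square$$

### 4.2 Learning the Taylor Polynomial

Consider the following procedure, where $|X|\le m$ and $d\ge1$.

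**Relations$(X,z,d)$.** For $j=1,\ldots,d$, do the following.

1. If $j=1$, let $C_j=B_1$. Otherwise, let $C_j=S_{\lfloor j/2\rfloor}+S_{\lceil j/2\rceil}$.
2. Query $f(x+v)$ for all $x\in X\cup\{z\}$ and $v\in C_j$.
3. Find $S_j\subseteq C_j$ such that the restrictions to $X$ of the functions $f_b$, $b\in S_j$, form a basis of the span of the restrictions of the functions $f_v$, $v\in C_j$.
4. For each $v\in C_j$, find coefficients $\lambda_j(v,b)$ such that $f_v-\sum_{b\in S_j}\lambda_j(v,b)f_b$ vanishes on $X$.

We have $|S_j|\le m$, and by induction $C_j\subseteq B_j$. The procedure makes at most $(m+1)(qn+dm^2)$ queries. Iteration $j$ needs only the results of iterations $\lfloor j/2\rfloor$ and $\lceil j/2\rceil$, so it can be executed in round $1+\lceil\log j\rceil$.

No further queries are needed. We first extend the relations from $C_j$ to all of $B_j$.

**Lemma 6.** *Suppose that $(X,z)$ is $d$-faithful. Given $1\le j\le d$ and $v\in B_j$, we can compute in time $poly(n,m,d)$ coefficients $\rho_j(v,b)$ such that*

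$$f(y+v)=\sum_{b\in S_j}\rho_j(v,b)\,f(y+b)\qquad\text{for all }y\in z+B_{d-j}.\tag{4}$$

*Proof.* If $v\in C_j$, the function in step 4 lies in $V_j$ and vanishes on $X$. By faithfulness, (4) holds with the coefficients $\lambda_j(v,b)$. In particular, this settles $j=1$.

For $j\ge2$, let $j'=\lfloor j/2\rfloor$ and $j''=\lceil j/2\rceil$. Write $v=v'+v''$ with $v'\in B_{j'}$ and $v''\in B_{j''}$. Let $y\in z+B_{d-j}$. Then $y+v''\in z+B_{d-j'}$, and $y+b'\in z+B_{d-j''}$ for every $b'\in S_{j'}$. Two applications of the induction hypothesis give

$$\begin{aligned}
f(y+v)&=\sum_{b'\in S_{j'}}\rho_{j'}(v',b')\,f(y+v''+b')\\
&=\sum_{b'\in S_{j'}}\ \sum_{b''\in S_{j''}}\rho_{j'}(v',b')\,\rho_{j''}(v'',b'')\,f(y+b'+b'').
\end{aligned}$$

Since $b'+b''\in C_j$, we may take

$$\rho_j(v,b)=\sum_{b',b''}\rho_{j'}(v',b')\,\rho_{j''}(v'',b'')\,\lambda_j(b'+b'',b).$$

The recursion has fewer than $2j$ calls, and each takes time $poly(n,m)$. □

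**Lemma 7.** *Suppose that $(X,z)$ is $d$-faithful. From the output of* **Relations***, we can construct in time $poly(n,m,d)$ a procedure that evaluates $T_{z,d}f$ at any point of $\mathbb F^n$ in time $poly(n,m,d)$.*

*Proof.* Let $S_0=\{0\}$. We use vectors and matrices indexed by the pairs $(j,b)$, where $0\le j\le d$ and $b\in S_j$. Let $\alpha$ be the unit row vector at $(0,0)$. Let $\beta$ be the column vector with entries $\beta_{(j,b)}=f(z+b)$. All these values were queried.

For $1\le i\le n$, let $A_i(0)$ be the identity matrix. For $a\ne0$, define $A_i(a)$ by

$$A_i(a)_{(j,b),(j+1,b')}=\rho_{j+1}(b+a\mathbf e_i,\,b')\qquad(0\le j<d),$$

with all other entries zero. We claim that

$$\alpha A_1(u_1)\cdots A_n(u_n)\beta=f(z+u)\qquad\text{for all }u\in B_d.\tag{5}$$

Fix $u\in B_d$. Let $u^{>i}$ be $u$ with its first $i$ entries set to zero. Suppose that exactly $j$ of $u_1,\ldots,u_i$ are nonzero, and let $\omega=\alpha A_1(u_1)\cdots A_i(u_i)$. We show by induction on $i$ that $\omega$ is supported on the indices $(j,b)$ and that

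$$f(z+u)=\sum_{b\in S_j}\omega_{(j,b)}\,f(z+u^{>i}+b).$$

This holds for $i=0$, and nothing changes if $u_{i+1}=0$. If $u_{i+1}\ne0$, then $j<d$ and $y=z+u^{>i+1}\in z+B_{d-j-1}$. Apply (4) at $y$, with index $j+1$, to each $v=b+u_{i+1}\mathbf e_{i+1}$. The result is the statement for $i+1$. The case $i=n$ is (5).

Next, interpolate each entry of $A_i(a)$ by a polynomial in $a$ of degree at most $q-1$. The left side of (5) becomes a reduced polynomial $P(u)$. By (5), $P(u)$ and the reduced polynomial $f(z+u)$ agree on every coordinate subspace of dimension at most $d$. They therefore have the same coefficient at every monomial with at most $d$ variables. This includes every monomial of degree at most $d$. Hence

$$T_{z,d}f(u)=\sum_{j=0}^d\,[t^j]\ \alpha A_1(tu_1)\cdots A_n(tu_n)\beta.$$

The matrices have size at most $dm+1$. The right side is computed by multiplying them over $\mathbb F[t]/(t^{d+1})$. □

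### 4.3 Query and Time Complexity

Theorem 1 is the case $k=\sigma=1$ of the following result.

**Theorem 4.** *Fix $q$, $k$ and $\sigma$. There is a non-proper algorithm with the following guarantee. For every $f\in\mathbb D_{s,k}$ and every $\sigma$-smoothed distribution $\mathcal D$, with probability at least $2/3$ it outputs $h$ such that*

$$\Pr_{x\sim\mathcal D}[h(x)\ne f(x)]\le\epsilon.$$

*It makes $n\cdot(s/\epsilon)^{O(kq^3\log q/\sigma)}$ queries in $\mathrm{GF}(q)^n$, in $\log\log(s/\epsilon)+O(1)$ rounds, and runs in time $poly(n,s,1/\epsilon)$. It needs no samples from $\mathcal D$.*

*Proof.* Let $K$ be as in Lemma 4, and set

$$d=\left\lceil\frac{kq^2}{\sigma}\ln\frac{6s}{\epsilon}\right\rceil,\qquad R=K^d,\qquad m=12R^2.$$

Draw $X$ and $z$ as in Lemma 5, and run **Relations**$(X,z,d)$. Let $h(x)$ be the value at $x-z$ of the procedure from Lemma 7.

Since $d\ge k\log s$, Lemma 4 shows that $f$ is $(d,R)$-thin. By Lemmas 5 and 7, with probability at least $5/6$ we have $h(x)=T_{z,d}f(x-z)$ for all $x$. By Lemma 3, the error of $T_{z,d}f(x-z)$ under $\mathcal D$ has expectation at most $\epsilon/6$ over $z$. By Markov's inequality, it exceeds $\epsilon$ with probability at most $1/6$. The algorithm therefore succeeds with probability at least $2/3$.

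It makes at most $(m+1)(qn+dm^2)$ queries in $1+\lceil\log d\rceil$ rounds. Since $m=(s/\epsilon)^{O(kq^3\log q/\sigma)}$, the stated bounds follow. □

## 5 The Non-Adaptive Algorithms

### 5.1 Technique

To predict $f(x)$, we read $x$ from left to right. After $t$ symbols, we would like to know $f(x_{\le t}v)$ for every $v$ in a random list of suffixes. The usual algorithms choose their lists adaptively, so that each step determines all the values needed in the next one.

With independent random lists, some of the next values may be undetermined, and guessing them could spread errors. We discard those suffixes instead. Which suffixes survive depends on $x$, but the queries do not. By Lemma 1, the surviving columns are likely to continue to span the column of the actual suffix of $x$.

Sampled rows and columns have been used before for deterministic automata [16] and for tensor trains [14]. Over large fields, read-once oblivious branching programs are studied in [7].

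### 5.2 The Algorithms

*Proof of Theorem 2.* Let $H_t$ be the matrix $(f(uv))$, whose rows are the prefixes of length $t$ and whose columns are the suffixes of length $n-t$. For $0\le t\le n$, draw a list $U_t$ of $m$ prefixes and a list $Y_t$ of $m$ suffixes from the corresponding marginal distributions. All draws are independent. Query

$$f(uv)\quad\text{and}\quad f(uaw)$$

for all $0\le t<n$, $u\in U_t$, $v\in Y_t$, $w\in Y_{t+1}$ and $a\in\Sigma$. These are at most $n(|\Sigma|+1)m^2$ non-adaptive queries. Write $c_t(v)$ for the vector $(f(uv))_{u\in U_t}$.

On input $x$, the hypothesis computes sublists $J_t$ of $Y_t$, and values $\phi_t(v)$ for $v\in J_t$. It starts with $J_0=Y_0$ and $\phi_0(v)=f(v)$. Given $J_t$, define

$$W_{t+1}=\big\{w\in\Sigma^{n-t-1}:\ c_t(x_{t+1}w)\in\operatorname{span}\{c_t(v):v\in J_t\}\big\}.$$

Let $J_{t+1}$ consist of the entries of $Y_{t+1}$ that lie in $W_{t+1}$. For each such entry $w$, write

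$$c_t(x_{t+1}w)=\sum_{v\in J_t}\lambda_v\,c_t(v),\qquad\text{and set}\qquad\phi_{t+1}(w)=\sum_{v\in J_t}\lambda_v\,\phi_t(v).$$

These steps use only queried values. If $J_n$ is nonempty, the hypothesis outputs the value of $\phi_n$ at the empty suffix. Otherwise, it outputs $0$.

Now let $x$ be drawn from the product distribution, and put $W_0=\Sigma^n$. For each $0\le t<n$, consider two events.

- $E_t$: row $x_{\le t}$ of $H_t$ is outside the span of the rows in $U_t$.
- $E'_t$: $x_{>t}\in W_t$, but column $x_{>t}$ of $H_t$ is outside the span of the columns in $J_t$.

By Lemma 1, $\Pr[E_t]\le r/(m+1)$.

For $E'_t$, condition on $x_{\le t}$ and on all lists with index less than $t$. This fixes $W_t$. Because the distribution is a product, $x_{>t}$ and the entries of $Y_t$ are still i.i.d. Map a suffix to its column if it lies in $W_t$, and to zero otherwise. Lemma 1, applied to these vectors, gives $\Pr[E'_t]\le r/(m+1)$.

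Suppose that none of these events occurs. Since $E_t$ does not occur, every relation among the vectors $c_t(\cdot)$ also holds in row $x_{\le t}$. By induction, $\phi_t(v)=f(x_{\le t}v)$ for all $t$ and all $v\in J_t$. Since $E'_t$ does not occur, $x_{>t}\in W_t$ implies $x_{>t+1}\in W_{t+1}$. So the empty suffix lies in $W_n$, the list $J_n$ is nonempty, and the output is $f(x)$. Therefore

$$\mathbf E\Big[\Pr_x[h(x)\ne f(x)]\Big]\le\frac{2nr}{m+1}.\tag{6}$$

Take $m=\lceil6nr/\epsilon\rceil$ and apply Markov's inequality. □

*Proof of Theorem 3.* The circuit is $1$-bounded, and the polynomial $f$ that it computes has degree at most $n$. Here $f$ need not be reduced. Set

$$d=\lceil q^2\ln(12s/\epsilon)\rceil,\qquad D=\lceil2q(d+\ln(6s))\rceil,\qquad r=sq^D.$$

Draw a uniform $z\in\mathbb F^n$, and let $F(x)=T_{z,d}f(x-z)$.

Take an extension of $\mathbb F$ with more than $n$ elements. By (1) and interpolation, $F(x)$ is determined by the values $f(z+t(x-z))$ at $n+1$ fixed elements $t$ of this field. So each query to $F$ can be replaced by $n+1$ non-adaptive queries to $f$.

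By item 1 of Lemma 2, $z$ is $(d,D)$-good with probability at least $5/6$. In that case, items 2 and 3 show that $F$ is a sum of at most $s$ functions, each depending on at most $D$ linear forms. For every $t$, the prefix-suffix matrix of such a function has at most $q^D$ distinct rows. Hence $F$ has width at most $r=(s/\epsilon)^{O(1)}$.

Run the algorithm of Theorem 2 on $F$, with $m=\lceil24nr/\epsilon\rceil$. Let $\eta$ be the error of its output with respect to $f$ when $z$ is good, and let $\eta=0$ otherwise. By (6) and Lemma 3,

$$\mathbf E[\eta]\le\frac\epsilon{12}+\frac\epsilon{12}.$$

Thus $\Pr[\eta>\epsilon]\le1/6$, and the total failure probability is at most $1/3$. □

## 6 Lower Bounds

In this section $q=2$ and the queries are Boolean. The learner may be adaptive and computationally unbounded.

For sparse polynomials, the number of queries can be logarithmic in $n$ [5]. At depth three, the linear dependence in Theorem 1 is necessary.

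**Theorem 5.** *Let $s<n$ and $\epsilon<1/8$. Learning multilinear depth-3 circuits of top fan-in $s$ under the uniform distribution requires at least $s(n-s)$ queries.*

*Proof.* Consider the $2^{s(n-s)}$ circuits $\sum_{i\le s}x_iL_i(x_{s+1},\ldots,x_n)$, where the $L_i$ are linear forms. Any two of them differ by a nonzero multilinear polynomial of degree two, and hence on at least a quarter of the points. So a hypothesis is $\epsilon$-close to at most one of them.

For some fixed choice of its random bits, the learner succeeds on at least $2/3$ of these targets. With $Q$ queries, it then has at most $2^Q$ possible outputs. Thus $2^Q\ge(2/3)2^{s(n-s)}$. Since $Q$ is an integer, $Q\ge s(n-s)$. □

The exponent in Theorem 4 is proportional to $1/\sigma$. This is also necessary for a learner that receives no samples from $\mathcal D$.

**Theorem 6.** *Let $n=\lfloor\ln(1/(2\epsilon))/\sigma\rfloor\ge1$. Suppose that an algorithm, using only queries, learns every single multilinear gate to error $\epsilon$ under every $\sigma$-smoothed distribution. Then it makes at least $2^n/3$ queries.*

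*Proof.* For $a\in\{0,1\}^n$, let $g^{(a)}=\prod_i(x_i+a_i+1)$ be the indicator of $a$. Let $\mathcal D_a$ be obtained by smoothing the point mass at $a$. It gives $a$ probability

$$(1-\sigma/2)^n\ge e^{-\sigma n}\ge2\epsilon.$$

So, with probability at least $2/3$, the algorithm must output $h$ with $h(a)=1$ on target $g^{(a)}$. Likewise, with probability at least $2/3$, it must output $h$ with $h(a)=0$ on target $0$.

The two executions coincide unless $a$ is queried. Hence, on target $0$, each $a$ is queried with probability at least $1/3$. Summing over $a$ gives the bound. □
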